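\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\LP}{LP}

\begin{document}
\title{Limits of Kernel Orientations in Path-based Coflow Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Eckl, Peter, Schiffer and Albers approximate Path-based Coflow Scheduling with unit capacities and zero release times within $2\lambda$, where $\lambda$ is the largest number of nodes on a path. They give each conflict between two flows one direction, such that every induced subgraph has a kernel, and bound the delay of a flow by its out-degree. They expect that this method can be improved.

We show that its guarantee is already optimal for every fixed $\lambda\ge3$. If each node has load at most $D$, the best maximum out-degree of such an orientation is $\lambda D-\Theta(\sqrt D)$ in the worst case. The lower bound holds on layered instances that can be scheduled in $D$ steps. Consequently, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds such orientations whose out-degrees certify a ratio of $2\lambda-\eps$. For $\lambda=2$, we determine the best out-degree on complete graphs of even order exactly. We also show that the edge-shifting algorithm of Ahmadi et al., applied directly to paths, loses a factor of $\Omega(\lambda^2)$ under every job order.
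\end{abstract}

\section{Introduction}

A coflow is a group of data transfers that is complete once its last transfer has ended. In Path-based Coflow Scheduling (PCS), introduced by Eckl, Peter, Schiffer and Albers~\cite{EPSA}, each transfer occupies all nodes of a prescribed path at once. For paths with at most $\lambda$ nodes of unit capacity, they obtain a $(2\lambda+1)$-approximation of the total weighted completion time, and a $2\lambda$-approximation without release times.

Their algorithm decides in advance which of two conflicting transfers yields to the other. A transfer then waits at most once for each transfer to which it yields. Eckl et al.\ derive these decisions from one global order, so the last transfer yields to all its competitors. If every node carries $D$ transfers, there can be $\lambda(D-1)$ of them.

This looks wasteful. Each conflict has only one loser, so the average transfer yields to at most $\lambda(D-1)/2$ others. On bipartite graphs, Galvin~\cite{Galvin} achieves this bound for all transfers simultaneously by letting the two sides use opposite orders. In their conclusion, Eckl et al.\ consider it likely that the orientation method can be improved. They also ask whether the bipartite algorithm of Ahmadi et al.~\cite{AKPY} can be carried over to paths. We give lower bounds for both approaches.

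We begin with a formal description of the method, and then turn to earlier work and to our results.

\subsection{Definition of the Orientation Method}

An instance $I$ of PCS consists of coflows, or \emph{jobs}, $k$ with weights $w_k$ and release times $r_k$. Throughout, nodes have unit capacity. As in~\cite{EPSA}, each unit of data is an edge of a hypergraph $H$, namely the node set of its path. Edges have at most $\lambda$ nodes and may be repeated. Every such hypergraph arises from paths in a suitable network. A schedule assigns each edge of job $k$ to a time step after $r_k$, such that each step receives a matching. Job $k$ completes at the step $C_k$ of its last edge, and $\opt(I)$ is the minimum of $\sum_k w_kC_k$.

Let $L_v^{(k)}$ be the number of edges of job $k$ at node $v$. We write $\LP(I)$ for the value of the relaxation in~\cite{EPSA}. It minimizes $\sum_k w_kC_k$ subject to
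\begin{equation}\label{eq:lp}
C_k\ge r_k+L_v^{(k)},\qquad
\sum_{k\in S}L_v^{(k)}C_k\ge\frac12\sum_{k\in S}\big(L_v^{(k)}\big)^2+\frac12\Big(\sum_{k\in S}L_v^{(k)}\Big)^2
\end{equation}
for all nodes $v$, jobs $k$ and job sets $S$.

The \emph{line graph} $L(H)$ has the edges of $H$ as vertices, and two of them are adjacent if they meet.

\begin{definition}\label{def:orient}
An \emph{orientation} of a graph gives every adjacent pair exactly one direction. A \emph{kernel} is an independent set $U$ such that each vertex outside $U$ has an arc into $U$. An orientation is \emph{kernel-perfect} if all its induced subgraphs have a kernel.
\end{definition}

Given a kernel-perfect orientation $O$ of $L(H)$, the algorithm of~\cite{EPSA} schedules in each step a kernel of the released, unscheduled edges. A waiting edge $e$ loses an out-neighbor in every step, so it waits at most $d^+(e)$ steps, where $d^+(e)$ is its out-degree. Hence the cost is at most the \emph{out-degree guarantee}
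\[
\Phi(O)=\sum_k w_k(r_k+b_k),\qquad b_k=1+\max\{d^+(e): e\text{ belongs to job }k\}.
\]
Eckl et al.\ construct an acyclic orientation with $\Phi(O)\le(2\lambda+1)\LP(I)$, and with $\Phi(O)\le2\lambda\LP(I)$ for zero release times.

The bound $d^+(e)$ is exact if edges may receive individual release times after $O$ has been fixed. To see this, release $e$ at time $0$, its out-neighbors at times $0,1,2,\dots$, and all other edges much later.

A hypergraph is \emph{$\lambda$-partite} if its nodes form $\lambda$ layers and each edge has exactly one node in each layer. A \emph{cycle} of length $j\ge2$ in $H$ is a cycle of length $2j$ in the bipartite node--edge incidence graph. We call $H$ \emph{linear} if any two edges share at most one node.

\subsection{Related Work}

For $\lambda=1$, PCS is Concurrent Open Shop (COS), which is NP-hard to approximate within $2-\eps$~\cite{SS}. For bipartite graphs and zero release times, Ahmadi et al.~\cite{AKPY} obtain the ratio $4$. Rohwedder and Schnaars improve it to $3.415$~\cite{RS25} and obtain $3.93$ on general graphs~\cite{RS26}. Cherniavskii et al.~\cite{CFK} give further improvements for coflow scheduling by combining iterated rounding with stable matchings, which are kernels in line graphs.

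Out-degree bounds for kernel-perfect orientations are a standard tool in list coloring. Galvin~\cite{Galvin} attains out-degree $D-1$ for simple bipartite graphs of maximum degree $D$. Borodin, Kostochka and Woodall~\cite{BKW} characterize the kernel-perfect orientations of line graphs of multigraphs. The work closest to ours is by McDonald~\cite{McD} and by McDonald and Puleo~\cite{MP}. They examine which non-bipartite graphs admit orientations as good as Galvin's, and they find graphs that do not. Part of this literature allows two opposite arcs between a pair of vertices; see, e.g.,~\cite{KR}. We follow the definition of~\cite{EPSA}, which does not.

For $\lambda\ge3$, we are aware only of two elementary lower bounds. Averaging gives out-degree $\lambda(D-1)/2$ on $D$-regular linear hypergraphs with edges of size $\lambda$. A projective plane of order $\lambda-1$, with each line repeated $D/\lambda$ times, gives $(\lambda-1+1/\lambda)D-1$, because all its edges meet. The second example says nothing about approximation ratios, since its optimal schedule is equally long.

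\subsection{Contribution}

Our main result determines how much can be gained over the acyclic orientation.

\begin{theorem}\label{thm:main}
Let $\lambda\ge3$ and $D\ge1$.
\begin{enumerate}
\item There is a linear $\lambda$-partite hypergraph $H_D$, whose edges split into $D$ matchings, such that every kernel-perfect orientation of $L(H_D)$ has maximum out-degree at least $\lambda D-10\lambda^{5/2}\sqrt D$.
\item If $H$ has edges of size at most $\lambda$ and maximum degree at most $D$, then $L(H)$ has a kernel-perfect orientation with maximum out-degree at most $\lambda D-\sqrt D/(96\lambda^{3/2})$.
\end{enumerate}
\end{theorem}

Thus Galvin's orientation has no analogue for three or more layers. For fixed $\lambda$, the hypergraphs $H_D$ have list chromatic index $(1+o(1))D$ by a theorem of Kahn~\cite{Kahn}. So orientations lose the full factor $\lambda$ for list coloring as well. For PCS, we obtain the following consequence.

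\begin{theorem}\label{thm:pcs}
Fix $\lambda\ge3$ and $\eps>0$. The following holds for PCS on linear $\lambda$-partite hypergraphs.
\begin{enumerate}
\item On some instance $I$ with zero release times, every kernel-perfect orientation satisfies $\Phi(O)\ge(2\lambda-\eps)\LP(I)$. On some instance with release times, every one satisfies $\Phi(O)\ge(2\lambda+1-\eps)\LP(I)$.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes, for every instance $I$ with zero release times, a kernel-perfect orientation with $\Phi(O)\le(2\lambda-\eps)\opt(I)$.
\end{enumerate}
\end{theorem}

The first part matches both ratios of~\cite{EPSA}. By the second part, a stronger relaxation does not lower the guarantee $2\lambda$ either. These are lower bounds on $\Phi$. They do not say that PCS is hard to approximate within $2\lambda-\eps$, since a schedule may cost less than its guarantee.

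Section~\ref{sec:method} proves both theorems. Section~\ref{sec:two} treats $\lambda=2$; see Table~\ref{tab:overview}. Section~\ref{sec:shift} bounds the actual cost of the schedules obtained by edge shifting.

\begin{table}[t]
\centering
\caption{Worst-case maximum out-degree for maximum load $D$}\label{tab:overview}
\begin{tabular}{llll}
\toprule
 & \textbf{acyclic} & \textbf{kernel-perfect} & \\
\midrule
simple bipartite graphs & $2(D-1)$ & $D-1$ & \cite{Galvin}\\
complete graphs of even order & $2(D-1)$ & $\frac32(D-1)$ & Theorem~\ref{thm:complete}\\
$\lambda$-partite, fixed $\lambda\ge3$ & $\lambda(D-1)$ & $\lambda D-\Theta(\sqrt D)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Methodology}\label{sec:method}

A directed cycle of odd length has no kernel. We show that on a suitable hypergraph, every orientation in which all in-degrees exceed a large multiple of $\sqrt D$ contains such a cycle as an \emph{induced} subgraph.

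Section~\ref{sec:random} constructs the hypergraph. In Section~\ref{sec:cycle}, the orientation defines a random walk on its nodes. The walk enters an edge at one node and leaves it at another. Once it can reach more edges than there are nodes, many of these edges share a \emph{third} node. Changing edges at that node adds one to the length. Hence many destinations are reachable with both parities, and a counting argument closes an odd cycle without chords.

Section~\ref{sec:upper} proves the upper bound, using a set of edges whose third nodes create no additional conflicts. Section~\ref{sec:hard} transfers the lower bound to weighted completion times.

\subsection{Finding Hypergraphs with Sparse Small Sets}\label{sec:random}

In this section and the next, we fix $\lambda\ge3$ and $D>100\lambda^3$, and we set
\[
\rho=\big\lceil4\sqrt{\lambda D}\,\big\rceil,\qquad s=2\lambda\rho,\qquad \beta=\frac1{11\lambda^2D^2}.
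\]
Then
\begin{equation}\label{eq:s}
8\lambda^{3/2}\sqrt D\le s\le9\lambda^{3/2}\sqrt D\le D-3\lambda .
\end{equation}
Constants may depend on $\lambda$ and $D$, and asymptotic notation refers to the number of nodes. For a node set $Z$, let $\iota(Z)$ count the edges with at least two nodes in $Z$.

\begin{lemma}\label{lem:random}
For infinitely many $n$ there is a $\lambda$-partite hypergraph on $n$ nodes with the following properties, where $g=\lfloor\sqrt{\log_2n}\rfloor$.
\begin{itemize}
\item[(H1)] Its edges split into $D$ nonempty matchings, and all degrees exceed $D-3\lambda$.
\item[(H2)] It has no cycle of length at most $2g$. In particular, it is linear.
\item[(H3)] $\iota(Z)\le2|Z|$ whenever $|Z|\le\beta n$.
\item[(H4)] $\iota(Z)\le\rho|Z|$ whenever $|Z|\le2n/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\lambda$ layers of $N$ nodes each, and $D$ independent, uniformly random $\lambda$-partite perfect matchings. Suppose we prescribe $m$ pairs of nodes and a matching for each pair, with at most $N/2$ pairs per matching. The probability that the pairs lie in $m$ distinct edges of the prescribed matchings is at most $(2/N)^m$. Indeed, reveal for one pair after another the edge through its first node. If this edge is new, it contains the second node with probability at most $2/N$.

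Let $\gamma\in\{2,\rho\}$ and $z\le N$. A set of $z$ nodes offers at most $Dz^2/2$ combinations of a pair and a matching, and each matching has at most $z/2$ edges with two nodes in the set. So the expected number of sets $Z$ of size $z$ with $\iota(Z)\ge\gamma z$ is at most
\[
\Big(\frac{\eu\lambda N}{z}\Big)^{z}\Big(\frac{\eu Dz}{\gamma N}\Big)^{\gamma z}
=\bigg[\frac{\eu^2\lambda D}{\gamma}\Big(\frac{\eu Dz}{\gamma N}\Big)^{\gamma-1}\bigg]^z .
\]
For $\gamma=2$ and $z\le\beta\lambda N$, the bracket is at most $\eu^3/44<1/2$. For $\gamma=\rho$ and $z\le2\lambda N/\rho$, it is at most $(\eu^2\rho/16)(\eu/8)^{\rho-1}<1/2$. For each fixed $z$ it tends to zero, so both sums over $z$ tend to zero. Thus (H3) and (H4) hold with probability $1-o(1)$, with $\lambda N$ in place of $n$.

For $j\le2\sqrt{\log_2(\lambda N)}$, the expected number of cycles of length $j$ is at most $(\lambda N)^jD^j(2/N)^j=N^{o(1)}$. We can therefore fix an outcome in which, in addition, the set $U_0$ of nodes on these cycles has size at most $\sqrt N$.

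Start with $U=U_0$, and repeatedly add a node that has at least $3\lambda$ edges meeting $U$. After $m$ additions we have $\iota(U)\ge3m$, since each edge is counted at most $\lambda$ times. For $m=2|U_0|+1$ this would contradict (H3). So the process stops with $|U|\le3\sqrt N$. Deleting $U$ and all edges that meet it gives (H1) and (H2), and it preserves (H3) and (H4).
\end{proof}

\subsection{Finding an Induced Odd Cycle}\label{sec:cycle}

Let $H$ be given by Lemma~\ref{lem:random}, with $n$ sufficiently large. Throughout this section, $Q$ is an orientation of $L(H)$ that has no directed triangle and in which \emph{all out-degrees are at least $\lambda s$}. In the application, $Q$ is the reverse of the orientation under study.

\paragraph{Routes.}
The edges at a node $v$ form a transitive tournament in $Q$. We order them so that arcs point upward, and we let $T(v)$ be the set of the top $s$ edges. An edge that lies in $T(v)$ for all its nodes $v$ would have out-degree at most $\lambda(s-1)$. So for each edge $e$ we can fix a \emph{head} $h(e)\in e$ with $e\notin T(h(e))$. Moving along top edges in this way resembles the search for rotations in Irving's stable roommates algorithm~\cite{Irving}.

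\begin{definition}
A \emph{route} of length $\ell$ is a sequence $v_0,e_1,v_1,\dots,e_\ell,v_\ell$ in which $v_{i-1}$ and $v_i$ are distinct nodes of $e_i$, each $e_i\to e_{i+1}$ is an arc of $Q$, and, if $\ell\ge1$, we have $e_1\in T(v_0)$ and $e_\ell\notin T(v_\ell)$. It is \emph{clean} if any two non-consecutive edges are disjoint.
\end{definition}

Every edge at $v$ outside $T(v)$ has an arc to every edge of $T(v)$. Hence a route ending at $v$, followed by a route starting at $v$, is again a route.

Routes are non-backtracking walks in the incidence graph. The union of two different non-backtracking walks with the same ends contains a cycle. So (H2) has two consequences.
\begin{itemize}
\item[(R1)] Different routes of length at most $g$ with the same start have different ends.
\item[(R2)] In a route, $e_i$ and $e_j$ are disjoint whenever $2\le j-i<2g$.
\end{itemize}
For (R2), note that otherwise $e_i$ and $e_j$ are joined both by a non-backtracking walk of length $2(j-i)$ and by one of length at most $2$.

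\paragraph{Reaching Many Nodes.}
A \emph{step} from $v$ is a route $v,e,h(e)$ with $e\in T(v)$. A \emph{random step} chooses $e$ uniformly from $T(v)$.

\begin{lemma}\label{lem:spread}
Let $t=\lceil\log_2n\rceil$. There is a constant $\alpha>0$ such that, for every start $x$, at least $\alpha n$ nodes are each reached after $t$ random steps with probability at least $1/(2n)$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix. By linearity, its nonzero entries equal $1/s$. There are $s$ of them in each row and at most $\lambda D$ in each column. All norms are Euclidean. We use that a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has operator norm at most $\sqrt{ab}$. In particular, $\|P\|\le\sqrt{\lambda D}$.

First consider the submatrix $P_Z$ on a set $Z$ with $|Z|\le\beta n$. We bound its norm by a standard degeneracy argument (cf.~\cite{Hayes}). By (H3), every nonempty $Z'\subseteq Z$ has a node that lies in at most $2\lambda$ edges containing another node of $Z'$. Hence $Z$ can be ordered so that each node lies in at most $2\lambda$ edges containing a later node. The part of $P_Z$ above the diagonal then has at most $2\lambda$ nonzero entries per row. The part below has at most $2\lambda^2$ per column. By~\eqref{eq:s},
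\[
\|P_Z\|\le\frac{\sqrt{2\lambda\cdot\lambda D}+\sqrt{s\cdot2\lambda^2}}{s}\le\frac12 .
\]

Now let $p$ be a probability vector and $\theta=(s+1)/(\beta n)$. Write $p=p'+p''$, where $p'$ contains the entries larger than $\theta$. The supports of $p'$ and $p'P$ together have at most $(s+1)/\theta=\beta n$ nodes, and $\|p''\|\le\sqrt\theta$. Therefore
\[
\|pP\|\le\tfrac12\|p\|+\sqrt{\lambda D\theta}.
\]
After $t$ steps, the distribution has norm at most $1/n+2\sqrt{\lambda D\theta}\le K/\sqrt n$ for a constant $K$. The nodes of probability at least $1/(2n)$ have total probability at least $1/2$. By Cauchy--Schwarz, there are at least $n/(4K^2)$ of them.
\end{proof}

\paragraph{Reaching Them with Both Parities.}
The next lemma is the place where $\lambda\ge3$ is needed.

\begin{lemma}\label{lem:parity}
There is a constant $J$ with the following property. For every set $X$ of at least $\alpha n$ nodes, at least $n/D$ nodes can be reached from $X$ both by a route of odd length and by a route of even length, with lengths between $1$ and $J$.
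\end{lemma}

\begin{proof}
Let $Z_j$ be the set of nodes reachable from $X$ in at most $j$ steps, and let $F_j=\bigcup_{v\in Z_j}T(v)$. Each edge of $F_j$ has two nodes in $Z_{j+1}$, so
\[
\iota(Z_{j+1})\ge|F_j|\ge s|Z_j|/\lambda=2\rho|Z_j|.
\]
As long as $|Z_{j+1}|\le2n/\rho$, property (H4) gives $|Z_{j+1}|\ge2|Z_j|$. Hence for $j=\lceil\log_2(1/\alpha)\rceil+1$ we have $|Z_j|>2n/\rho$, and so $|F_j|>4n$. Put $J=j+2$.

For each $e\in F_j$, choose a node $a(e)\in Z_j$ with $e\in T(a(e))$, a route $W_e$ of length at most $j$ from $X$ to $a(e)$, and a third node
\[
c(e)\in e\setminus\{a(e),h(e)\}.
\]
Classify the edges of $F_j$ by $c(e)$ and by the parity of the length of $W_e$. There are at most $2n$ classes. Each class is ordered by $Q$, since its edges share a node.

Let $f$ be an edge that is not the lowest in its class. Then $e\to f$ for some $e$ in the same class. Both
\[
W_f,\ f,\ h(f)\qquad\text{and}\qquad W_e,\ e,\ c(e),\ f,\ h(f)
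\]
are routes from $X$ to $h(f)$, and their lengths have different parities. There are more than $2n$ such edges $f$, and each node is the head of at most $D$ edges.
\end{proof}

A \emph{random link} from $x$ consists of $t$ random steps followed by a \emph{tail}. The tail is chosen uniformly among the routes of length between $1$ and $J$ that start at the current node. There are at most $M=J(\lambda D)^J$ such routes. Let $\delta=1/(2M)$.

We write $x\Rightarrow z$ if, for each of the two parities, a random link from $x$ ends at $z$ and has length of that parity with probability at least $\delta/n$. Applying Lemma~\ref{lem:parity} to the set from Lemma~\ref{lem:spread} gives
\begin{equation}\label{eq:dense}
|\{z:x\Rightarrow z\}|\ge n/D\qquad\text{for every node }x.
\end{equation}

\paragraph{Closing the Cycle.}
It remains to find a closed sequence of links without chords. As in work on rainbow cycles~\cite{Janzer}, we show that degenerate closed walks are a minority.

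\begin{lemma}\label{lem:clean}
For fixed $m$, the route formed by $m$ successive random links is clean with probability $1-o(1)$, uniformly in its start.
\end{lemma}

\begin{proof}
The route consists of $m(t+1)$ \emph{moves}, each a step or a tail. Suppose that two non-consecutive edges meet, and let them belong to moves $i\le j$. By (R2), their positions differ by at least $2g$. Hence $j-i\ge2g-mJ>g$ for large $n$.

Fix $i$ and $j$ with $j-i>g$, and let $g'=g-J$. Condition on the first $j-1-g'$ moves, which include move $i$. The next $g'$ moves contain at most one tail, at a fixed position. So they form a route of length at most $g$, and this route determines the moves. Each outcome has probability at most $s^{1-g'}$. By (R1), move $j$ starts at any given node with probability at most $s^{1-g'}$.

Move $j$ can meet move $i$ only if it starts within distance $J$ of a node in an edge of move $i$. There are at most $\lambda J(\lambda D)^J$ such nodes. A union bound over $i$ and $j$ gives failure probability $O(s^{-g}\log^2n)=o(1)$.
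\end{proof}

\begin{lemma}\label{lem:odd}
The orientation $Q$ contains an induced directed cycle of odd length.
\end{lemma}

\begin{proof}
Call a tuple $(x_1,\dots,x_m)$ \emph{closed} if $x_i\Rightarrow x_{i+1}$ for all $i$, with indices modulo $m$. Choose a constant $q$ with $3q(1-1/D)^q\le1/2$. Sample three groups of $q$ nodes, all independently and uniformly, and arrange the groups cyclically. By~\eqref{eq:dense}, with probability at least $1/2$ every sample $x$ has a sample $z$ in the next group with $x\Rightarrow z$. In that case, between $3$ and $3q$ distinct sample positions form a closed tuple. The number of sequences of positions is constant. So for some $m$ with $3\le m\le3q$ there are $\Omega(n^m)$ closed $m$-tuples.

For each closed $m$-tuple, draw links $W_1,\dots,W_m$ independently. Here $W_i$ is a random link from $x_i$, conditioned on ending at $x_{i+1}$ and on having odd length for $i=1$ and even length for $i>1$. The conditioning multiplies the probability of any particular link by at most $n/\delta$.

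Fix $i$, and consider the route $W_{i+1}\cdots W_{i-1}$ that omits $W_i$. Its $m-1$ links determine the whole tuple. Summed over all closed tuples, the probability that this route is not clean is therefore at most
\[
\Big(\frac n\delta\Big)^{m-1}\sum_x\Pr[\text{$m-1$ successive random links from $x$ are not clean}].
\]
By Lemma~\ref{lem:clean}, this is $o(n^m)$. Hence, for some closed tuple and some choice of links, all $m$ routes that omit one link are clean.

The edges of $W_1\cdots W_m$ form a closed directed walk of odd length in $Q$. Take two edges that are not cyclically consecutive. Since $m\ge3$, we can omit a link that contains neither. They are then non-consecutive edges of a clean route, so they are disjoint. Thus the closed walk is an induced cycle.
\end{proof}

\subsection{An Orientation with Smaller Out-degrees}\label{sec:upper}

For the upper bound, we use two classical results. By Gale and Shapley~\cite{GS}, a bipartite multigraph in which each node strictly ranks its edges has a stable matching. That is, every edge outside the matching has an end that prefers its matching edge. By Beck and Fiala~\cite{BF}, vectors of $\ell_1$-norm at most $a$ can be given signs such that every coordinate of the signed sum has absolute value at most $2a$.

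We also combine orientations as follows. Suppose that the edges are split into sets $S$ and $S'$, each with a kernel-perfect orientation, and direct all remaining arcs from $S$ to $S'$. The result is kernel-perfect. In an induced subgraph, take a kernel of the part in $S'$, and add a kernel of those vertices in $S$ that have no arc into it.

\begin{lemma}\label{lem:peel}
Let $\lambda\ge3$, $D\ge1$, $p=1/(2\sqrt{\lambda^3D})$ and $\sigma=Dp/48$. Let $H$ have at least one edge, edges of size at most $\lambda$, and maximum degree at most $D$. Then some edge has at most $\lambda D-\sigma$ neighbors in $L(H)$, or some nonempty set $S$ of edges has a kernel-perfect orientation with all in-degrees at least $\sigma$.
\end{lemma}

\begin{proof}
Assume that every edge has more than $\lambda D-\sigma$ neighbors, and discard isolated nodes. Then all edges have size $\lambda$, all degrees exceed $D-\sigma\ge D/2$, and any two nodes lie in fewer than $\sigma$ common edges. In particular $\sigma>1$, which implies $2\lambda p\le1/2$. If there are $n$ nodes, there are at least $nD/(2\lambda)$ edges.

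Put each node independently into $A$ with probability $p$, into $B$ with probability $p$, and otherwise into neither. An edge is \emph{good} if it has exactly one node in $A$ and exactly one in $B$. This has probability $\lambda(\lambda-1)p^2(1-2p)^{\lambda-2}\ge\lambda p^2$.

A good edge $e$ is \emph{spoiled} if some good edge $f$ meets it, but only outside $A\cup B$. The nodes of $f$ in $A$ and $B$ then lie outside $e$. Given the choices on $e$, the edge $e$ is therefore spoiled with probability at most $\lambda D\cdot\lambda^2p^2=1/4$. So the expected number of good, unspoiled edges is at least
\[
\tfrac38nDp^2>6\sigma\cdot2pn=6\sigma\,\mathbb E|A\cup B|.
\]
Fix an outcome with more than $6\sigma|A\cup B|$ such edges, and view them as a bipartite multigraph on $A\cup B$. Repeatedly deleting nodes of degree at most $6\sigma$ leaves a nonempty edge set $S$ with minimum degree above $6\sigma$. Two edges of $S$ meet in $H$ exactly if they meet in this multigraph.

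Each class of parallel edges has fewer than $\sigma$ members, so its degree vector has $\ell_1$-norm below $2\sigma$. By the Beck--Fiala theorem, we can color the classes red and blue such that the two degrees at each node differ by at most $4\sigma$. Each node then has at least $\sigma$ edges of each color.

Let the nodes of $A$ prefer red to blue, and the nodes of $B$ blue to red. Within a color, all nodes use one fixed order. Direct each conflict toward the preferred edge. This is well defined, because parallel edges have the same color. Stable matchings are kernels, so the orientation is kernel-perfect. A red edge receives at least $\sigma$ arcs at its node in $A$, and a blue edge receives at least $\sigma$ arcs at its node in $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, we may assume $D>100\lambda^3$, since otherwise the bound is not positive. Let $H_D$ be a sufficiently large hypergraph from Lemma~\ref{lem:random}, and let $O$ be kernel-perfect. Neither $O$ nor its reverse has an induced directed cycle of odd length, and this includes triangles. By Lemma~\ref{lem:odd}, some edge $e$ has out-degree below $\lambda s$ in the reverse, that is, in-degree below $\lambda s$ in $O$. By (H1) and linearity, $e$ has at least $\lambda(D-3\lambda)$ neighbors. With~\eqref{eq:s}, we obtain
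\[
d^+(e)\ge\lambda D-3\lambda^2-9\lambda^{5/2}\sqrt D\ge\lambda D-10\lambda^{5/2}\sqrt D .
\]

For the second part, we use induction on the number of edges. Let $S$ be the single edge or the oriented set from Lemma~\ref{lem:peel}. Orient the other edges by induction, and direct all remaining arcs out of $S$. The result is kernel-perfect, out-degrees outside $S$ are unchanged, and out-degrees in $S$ are at most $\lambda D-\sigma$. Finally, $\sigma=\sqrt D/(96\lambda^{3/2})$.
\end{proof}

\subsection{Hardness of Improving the Guarantee}\label{sec:hard}

We now show that the factor $\lambda$ from Theorem~\ref{thm:main} multiplies with the factor $2$ from COS. For the LP bound, we use one machine for each job set of a given size, as in the integrality gap example for COS in~\cite{MQSSU}.

For the hardness, we use the theorem of Sachdeva and Saket~\cite{SS}, whose machines are the edges of a hypergraph of constant uniformity. It states that for every $\eta>0$ there is a constant $q$ such that COS is NP-hard to approximate within $2-\eta$, even if release times are zero, processing times are $0$ or $1$, and each machine is used by at most $q$ jobs.

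\begin{proof}[Proof of Theorem~\ref{thm:pcs}]
Assume $\eps<1$, let $\eta=\eps/(4\lambda)$, and fix an integer $D_0>100\lambda^3/\eta^2$. The \emph{gadget} for a nonempty job set $S$ is a copy of $H_{|S|D_0}$ on new nodes, in which each job of $S$ owns $D_0$ of the matchings. A kernel-perfect orientation of an instance remains kernel-perfect on each gadget. So for every gadget in the instance, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:gadget}
\max_{k\in S}b_k\ge(1-\eta)\lambda|S|D_0 .
\end{equation}

For the first part, let $q$ be odd. Take $N$ jobs of unit weight and one gadget for each set of $q$ jobs. All jobs have the same release time $r\in\{0,(q-1)D_0/2\}$. Each node is used by at most $q$ jobs, each with load at most $D_0$. Hence $C_k=(q+1)D_0/2$ satisfies~\eqref{eq:lp}. By~\eqref{eq:gadget}, all but at most $q-1$ jobs have $b_k\ge(1-\eta)\lambda qD_0$. Therefore
\[
\frac{\Phi(O)}{\LP(I)}\ge\frac{N-q+1}{N}\cdot\frac{r+(1-\eta)\lambda qD_0}{(q+1)D_0/2}.
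\]
As $q$ and $N/q$ grow, this tends to $2\lambda-\eps/2$ for the first value of $r$, and to $2\lambda+1-\eps/2$ for the second.

For the second part, let $I'$ be a COS instance as in the theorem of Sachdeva and Saket, with jobs that have no operations removed. Build $I$ with the same jobs and weights. For each machine and each nonempty subset $S$ of its jobs, add a gadget for $S$. Only $q$ different hypergraphs are needed, so the construction takes polynomial time.

If a machine processes job $k$ in step $\tau$, we can run the matchings of $k$ in all gadgets of that machine during the steps $(\tau-1)D_0+1,\dots,\tau D_0$. Thus $\opt(I)\le D_0\opt(I')$.

Conversely, given a kernel-perfect orientation $O$, process the jobs on each machine of $I'$ in order of nondecreasing $b_k$. Suppose that $k$ is the $j$th job on some machine. Applying~\eqref{eq:gadget} to the first $j$ jobs of that machine gives $b_k\ge(1-\eta)\lambda jD_0$. So this schedule costs at most $\Phi(O)/((1-\eta)\lambda D_0)$. If $\Phi(O)\le(2\lambda-\eps)\opt(I)$, its cost is at most
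\[
\frac{2-4\eta}{1-\eta}\opt(I')\le(2-2\eta)\opt(I').
\]
Finding such an orientation in polynomial time therefore implies $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Extensions of the Lower Bound}

We first examine orientations for $\lambda=2$, and then the alternative approach of Ahmadi et al.

\subsection{Paths with Two Nodes}\label{sec:two}

The assumption $\lambda\ge3$ in the first part of Theorem~\ref{thm:main} is necessary. For $\lambda=2$, we can take $p=1/2$ in the proof of Lemma~\ref{lem:peel}. An edge is then good with probability $2p^2$ and is never spoiled, and we obtain out-degree at most $(2-1/96)D$ for every multigraph. Nevertheless, orientations lose a constant factor even on complete graphs of even order, which can be scheduled in $D$ steps.

\begin{theorem}\label{thm:complete}
For even $n\ge4$ and $D=n-1$, the smallest maximum out-degree of a kernel-perfect orientation of $L(K_n)$ is exactly $\frac32(D-1)$.
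\end{theorem}

\begin{proof}
Write $n=2m$, so that the claimed value is $3(m-1)$. For the upper bound, split the nodes into two copies $A$ and $B$ of $\{0,\dots,m-1\}$. Following Galvin~\cite{Galvin}, label the edge between $a\in A$ and $b\in B$ by $(a+b)\bmod m$. Let $A$ prefer small labels and $B$ large ones. This orients the crossing edges kernel-perfectly with out-degree $m-1$. Direct each crossing edge toward its $2(m-1)$ neighbors inside $A$ and $B$. Orient the inner edges acyclically, which gives them out-degree at most $2(m-2)$.

For the lower bound, note that $L(K_n)$ is $4(m-1)$-regular. Suppose that a kernel-perfect orientation has all in-degrees at least $m$, and let $Q$ be its reverse. Set $s_v=\lfloor n/4\rfloor+1$ for one node and $s_v=\lceil n/4\rceil$ for all others. Let $T(v)$ consist of the top $s_v$ edges at $v$, as in Section~\ref{sec:cycle}. No edge $vw$ lies in both $T(v)$ and $T(w)$, since its out-degree in $Q$ would be at most $s_v+s_w-2\le m-1$.

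Form a digraph on the nodes with an arc $v\to w$ for each $vw\in T(v)$. It has no opposite arcs. Each of its directed cycles gives an induced directed cycle of the same length in $Q$, so all these lengths are even. Hence its strong components are bipartite. Let $Z$ be a strong component that no arc leaves. Counting its arcs gives $\sum_{v\in Z}s_v\le|Z|^2/4$. But $\sum_{v\in Z}s_v\ge|Z|n/4$, with strict inequality if $|Z|=n$. This is a contradiction.
\end{proof}

\subsection{Shifting Edges between Jobs}\label{sec:shift}

For zero release times, the algorithm of Ahmadi et al.~\cite{AKPY} extends to hypergraphs as follows. The jobs are considered in some order. The \emph{block} of a job initially consists of those of its edges that have not been moved earlier. Edges of later jobs are moved into the block as long as its maximum degree does not increase. The blocks are then executed one after another. We call any schedule obtained in this way a \emph{shifting schedule}. The job order, the moves and the schedule within each block are arbitrary.

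Eckl et al.\ observe that a block can take longer than its maximum degree, but their examples do not yield a worse ratio. The following example does. It uses a tree of gadgets, like the classical lower bound for first-fit coloring~\cite{GL}.

\begin{theorem}\label{thm:shift}
Let $\lambda-1$ be a prime power and $\eps>0$. There is an instance $I$ of PCS with unit weights and zero release times on which every shifting schedule costs at least $\big((\lambda-1+1/\lambda)^2-\eps\big)\opt(I)$.
\end{theorem}

\begin{proof}
Take a projective plane with $q=\lambda^2-\lambda+1$ lines $\ell_1,\dots,\ell_q$, indexed modulo $q$. Each line has $\lambda$ points, each point is on $\lambda$ lines, and any two lines meet. Let $m$ be a multiple of $q$.

We build a tree of copies of the plane, each with a level in $\{1,\dots,m\}$. Start with one copy of level $m$. Whenever a new node $v$ is created as the point $x$ of a copy of level $j$, attach a copy of level $i$ for each $i<j$ with $x\in\ell_i$. This copy uses $v$ as its point $x$, and its other nodes are new.

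Each node lies in at most $1+\lambda m/q$ copies, all of different levels. Moreover, for $i<j$, every line in a copy of level $j$ has a node that lies in a copy of level $i$. Indeed, the line contains a point of $\ell_i$, and the corresponding node was created at level $j$ or higher.

The instance has $N$ jobs. For every ordered tuple of $m$ distinct jobs, it contains a separate tree, in which the lines of level $j$ are edges of the $j$th job of the tuple.

To bound the optimum, schedule the edges greedily, copy by copy in order of creation. A new copy meets earlier ones only in its node of attachment. So each edge meets at most $q-1+\lambda^2m/q$ edges scheduled before it, and $\opt(I)\le N(q+\lambda^2m/q)$.

Now consider a shifting schedule, and number the jobs in its order. Every job has maximum degree $\lambda$, so every block has maximum degree at most $\lambda$. For $k\ge m$, look at the tree of the tuple $(1,\dots,m-1,k)$. By induction on $i<m$, block $i$ contains all edges of level $i$ in this tree and none of a higher level. Indeed, the edges of level $i$ were not moved earlier, and an edge of a higher level would raise some degree to $\lambda+1$.

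Each of the first $m-1$ blocks thus contains $q$ pairwise intersecting edges, and job $k$ completes after these blocks. The cost is at least $(N-m+1)(m-1)q$. As $m$ and $N/m$ grow, the resulting bound on the ratio tends to $(q/\lambda)^2$.
\end{proof}

The factor $(\lambda-1+1/\lambda)^2$ exceeds $2\lambda+1$ for $\lambda\ge4$. For general $\lambda$, the largest plane of prime order below $\lambda$ gives a factor of $\Omega(\lambda^2)$.

\section{Conclusion}

For every fixed $\lambda\ge3$, the best kernel-perfect orientation improves the worst-case out-degree of the acyclic one by only $\Theta(\sqrt D)$. As a result, the out-degree guarantees of Eckl et al.\ are optimal relative to their LP. For zero release times, they are also optimal among orientations computable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. The direct extension of edge shifting is worse by a factor of order at least $\lambda$.

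Our lower bound relies on Definition~\ref{def:orient}. If opposite arcs are allowed, the edges at a node need not be linearly ordered, and the argument does not apply. It remains open whether such digraphs can achieve out-degree $(\lambda-c)D$ for some constant $c>0$ when $\lambda\ge3$. The dependence of the $\sqrt D$ term on $\lambda$ is also open.

\end{document}
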